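# Accurate Local Minima for Range-Limited Network Localization via Dimension Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative localization is commonly posed as the minimization of the stress, a non-convex function whose local minima can be far from the true positions. This paper bounds the search dimension $q$ needed to exclude such minima when nodes in $\mathbb R^p$ measure distances only to nearby nodes. For a network that fills a cube evenly, with enough nodes per radio range and $O(H)$ hops per side, $q\ge CH^p$ suffices, however dense the network is. Every local minimizer then matches the true edge lengths to within three times the norm of the noise, and is exact without noise. If anchors are spaced $O(h)$ hops apart and degrees are of order $\nu$, then $q\ge C(h^{p+3}+\nu h^{p-2})$ suffices, however far the network extends. For arbitrary deployments, a squared stress is summed over $M$ fully measured clusters whose data are Euclidean in $\mathbb R^p$. It has no spurious local minima when $q\ge M(p+1)+1$, with $p+1$ more dimensions if anchors are fixed, whereas $q=Mp-1$ can fail. Finally, one extra dimension does not suffice for the stress, even with complete and exact measurements.

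## I. Introduction

Sensor networks and robot teams often infer their positions from ranges measured between neighbors. Under independent Gaussian noise of equal variance, the maximum likelihood estimate minimizes the sum of squared range residuals, known as the stress. This objective is partially separable and hence suits in-network optimization. It also has non-global local minima [5].

Two approaches are common. Semidefinite relaxations come with global guarantees [3], [4], but require matrix variables, and their distributed versions relax the problem further [2]. Non-convex methods use inexpensive vector updates. Kumar, Jain and Rajawat [1] developed an asynchronous consensus ADMM of this kind. On random range-limited networks with anchors, they found it more accurate than a distributed relaxation. Their analysis establishes stationarity, which leaves the accuracy of the limit unexplained.

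An intermediate approach keeps the vector variables but lets them move in $\mathbb R^q$, where $q$ exceeds the true dimension $p$ [6]. For the *squared* stress with *all* distances known exactly, Criscitiello, McRae, Rebjock and Boumal [7] showed that $q\gtrsim p+\sqrt{pN}$ removes the spurious local minima of an $N$-node problem. This was improved to $q\ge 2(p+1)$ by Criscitiello [8], and to $q\ge p+1$ by Yan and Zhao [9]. These theorems do not apply to multi-hop networks, in which most distances are missing and the network can bend at little cost.

This work treats the multi-hop case. The first contribution concerns the stress itself, with unit weights on all in-range pairs, any set of anchors, and arbitrary noise that leaves the ranges positive. For evenly deployed networks, every local minimizer is accurate once $q$ exceeds a bound determined by the hop diameter. A second bound uses only the anchor spacing and the degree. The second contribution removes all assumptions on the deployment, for a squared stress organized in clusters. Its bound is explicit and is linear in the number of clusters. The third contribution consists of two lower bounds. The linear dependence on the number of clusters is necessary for general cluster families, and the theorem of [9] is false for the unsquared stress.

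Sec. II sets up the problem. Sec. III treats the stress and Sec. IV the clustered squared stress. The lower bounds appear in Sec. V, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Background

Let $N$ nodes have distinct positions $y_1,\dots,y_N\in\mathbb R^p$, where $p\ge2$. Write $y_{ij}=y_i-y_j$, and likewise for any quantity indexed by nodes. The true distances are $D_{ij}=\|y_{ij}\|$, and the edge set $\mathcal E$ consists of the pairs with $D_{ij}\le R$. Each edge carries a measurement
$$\delta_{ij}=D_{ij}+\eta_{ij}>0 .$$
No statistical model is imposed on $\eta$. A possibly empty set of nodes, the anchors, know their positions.

### B. Lifted partially separable form

Fix $q\ge p$, and let $P\in\mathbb R^{q\times p}$ embed $\mathbb R^p$ as the first $p$ coordinates. A *configuration* $X$ assigns $x_i\in\mathbb R^q$ to each node, with $x_i=Py_i$ at anchors. With $d_{ij}=\|x_{ij}\|$, the lifted stress is
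$$F(X)=\sum_{ij\in\mathcal E}(\delta_{ij}-d_{ij})^2. \tag{1}$$
For $q=p$ this is the localization problem of [1], before smoothing. Lifting changes the length of the local vectors but not the pattern of communication.

A configuration is *second-order stationary* if the objective is smooth near it, has zero gradient, and has a positive semidefinite Hessian. Derivatives are taken in the non-anchor positions. For (1), smoothness means that $d_{ij}>0$ on every edge.

Every local minimizer of (1) is second-order stationary, by an observation of de Leeuw [10]. Indeed, if $d_{ij}=0$, move a non-anchor endpoint in two opposite unit directions. Since all distances are convex, the two one-sided derivatives of $F$ sum to at most $-4\delta_{ij}<0$.

### C. Deployments and examples

**Assumption 1.** The nodes lie in a cube divided into $H^p$ cubic cells of side $s$, with $H\ge4p$. For some $\nu\ge1$ and some $\kappa$, every cell contains between $\nu$ and $\kappa\nu$ nodes, and $6ps\le R\le\kappa s$.

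**Assumption 2.** An integer $h$ divides $H$, with $H/h\ge4p$. When the cells are grouped into cubic blocks of $h^p$ cells, every block contains an anchor.

These are referred to as (A1) and (A2). For fixed $p$ and $\kappa$, degrees are of order $\nu$, the hop diameter is of order $H$, and every node is within $O(h)$ hops of an anchor.

**Example 1.** Let the nodes be independent and uniform in $[0,1]^p$, as are the non-anchor nodes in the experiments of [1]. For $R\le1$, take $H=\lceil6p/R\rceil$. By the Chernoff bound, (A1) holds with $\nu=N/(2H^p)$ and $\kappa=6p+1$, with probability at least
$$1-2H^p\exp\big(-N/(12H^p)\big).$$
If $R$ is fixed, then $H$ stays fixed as $N$ grows.

**Example 2.** Place one node anywhere in each cell, take $R=6ps$, and make one node per block an anchor. Then $\nu=1$, and $H$ may grow with $h$ fixed. For large $h$, most nodes have no anchor in range.

## III. The Lifted Stress on Evenly Deployed Networks

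The analysis separates the use of stationarity from the geometry of the network. Let
$$S_0=\sum_{ij\in\mathcal E}(d_{ij}-D_{ij})^2,\qquad \|\eta\|^2=\sum_{ij\in\mathcal E}\eta_{ij}^2 .$$
A *frame* is a $q\times p$ matrix with orthonormal columns. Given a frame $Q$ and a subspace $\mathcal V\perp\operatorname{range}(P)$ with orthogonal projector $\Pi$, define
$$t_{ij}=\frac{\|y_{ij}-Q^Tx_{ij}\|\,\|\Pi x_{ij}\|}{d_{ij}},\qquad \Gamma(Q,\mathcal V)=\sum_{ij\in\mathcal E'}t_{ij}^2, \tag{2}$$
where $\mathcal E'$ contains the edges with $D_{ij}/2\le d_{ij}\le2D_{ij}$. The quantity $\Gamma$ measures how strongly the edges resist an unfolding of the network into the directions of $\mathcal V$.

**Lemma 1.** *Let $X$ be second-order stationary for (1). If $\Gamma(Q,\mathcal V)\le AS_0$ for some $A\ge 0$, and $\dim\mathcal V\ge36+20A$, then $S_0\le9\|\eta\|^2$.*

**Lemma 2.** *Under (A1), the following statements hold for every configuration, with $C$ depending only on $p$ and $\kappa$.*

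*(a) There are $Q$ and $\mathcal V$ with $\dim\mathcal V\ge q-p-pH^p$ and $\Gamma(Q,\mathcal V)\le CH^2S_0$.*

*(b) If (A2) also holds, then $\Gamma(P,\operatorname{range}(P)^\perp)\le C(h^{p+3}+\nu h^{p-2})S_0$.*

*(c) If $S_0=0$, then $x_i=Qy_i+b$ for a single frame $Q$ and vector $b$.*

The lemmas are proved in Appendices A and B. It is essential that $C$ does not depend on $q$. Combining them, and using $H^2\le H^p$, gives the main result.

**Theorem 1.** *There is a constant $C=C(p,\kappa)$ with the following property. Suppose that either*

*(a) (A1) holds and $q\ge CH^p$, or*

*(b) (A1) and (A2) hold and $q\ge C(h^{p+3}+\nu h^{p-2})$.*

*Then every second-order stationary point of (1), and in particular every local minimizer, satisfies*
$$\Big(\sum_{ij\in\mathcal E}(d_{ij}-D_{ij})^2\Big)^{1/2}\le3\|\eta\| . \tag{3}$$
*If $\eta=0$, every such point is congruent to the true configuration. If in addition the anchors affinely span $\mathbb R^p$, then $x_i=Py_i$ for all $i$.*

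For comparison, the triangle inequality gives (3) with the constant $2$ for a global minimizer. In Example 1 with $p=2$, a dimension of order $R^{-2}$ suffices, with probability tending to one as $N$ grows. In Example 2 with $p=2$, a dimension of order $h^5$ suffices for networks of any size. The constants have not been optimized.

**Remark 1.** Summing the second-order condition over the lifted directions is an established technique; see [7], [11], [12]. The quadratic form used in Appendix A is, up to sign, Connelly's energy [15]. Fitting local frames and comparing them along paths is familiar from nonlinear elasticity [13]. Stability estimates for localization appear in [4] and [14]. The ingredient supplied here is the estimate in Lemma 2. It holds for every configuration in every dimension, with no assumption that the configuration is near the truth.

**Remark 2.** Theorem 1 concerns the objective, and applies to any algorithm whose output is second-order stationary. The convergence theorems of [1] give first-order stationarity. No claim is made here that the asynchronous iterations avoid saddle points.

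## IV. Clustered Squared Stress on Arbitrary Networks

Assumption (A1) excludes holes, corridors and large variations of density. This section allows all of these, at the price of changing the objective.

Let nonempty, possibly overlapping clusters $\mathcal C_1,\dots,\mathcal C_M$ cover the nodes. Cluster $c$ has distances $\delta^c_{ij}$ for all of its pairs. Assume that
$$\delta^c_{ij}=\|y^c_i-y^c_j\|\quad\text{for some points }y^c_i\in\mathbb R^p . \tag{4}$$
For exact measurements, take $y_i^c=y_i$. With noise, (4) can be enforced by applying rank-$p$ classical scaling within each cluster. The local maps need not agree with one another or with the anchors. Define
$$G(X)=\sum_{c=1}^M\ \sum_{\{i,j\}\subset\mathcal C_c}\big(d_{ij}^2-(\delta_{ij}^c)^2\big)^2 . \tag{5}$$

Let $\mathcal L\subset\mathbb R^N$ be spanned by the cluster indicators and the coordinates of the local maps, each extended by zero outside its cluster. Thus $\dim\mathcal L\le M(p+1)$.

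**Theorem 2.** *Assume (4). Let $q\ge\dim\mathcal L+1$ if there are no anchors, and $q\ge\dim\mathcal L+p+2$ otherwise. Then every second-order stationary point of (5) minimizes $G$ over configurations of all dimensions.*

The proof is in Appendix C. It rotates one node at a time in a suitable common plane, and shows that the resulting second derivatives cannot all be nonnegative unless $X$ lies in a hyperplane. The passage from this rank deficiency to global optimality is standard [6], [16]. The rotation of a single node is also used in [7], to escape a particular spurious minimum.

A range-limited network can form suitable clusters from its measurements. Fix $\varepsilon\in(0,1)$. Choose a maximal set of *heads* with mutual distances greater than $\varepsilon R/4$, and assign each node to a head within that distance. This partitions the nodes into groups. Take as clusters the unions of two groups, not necessarily distinct, whose heads are within $(1-\varepsilon/2)R$.

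**Corollary 1.** *Let the nodes lie anywhere in $[0,1]^p$, let the measurements be exact, and form the clusters as above. Then (5) uses only in-range pairs. If*
$$q\ge(p+1)\left\lceil\frac{4\sqrt p}{\varepsilon R}\right\rceil^p+p+2,$$
*every second-order stationary point has $d_{ij}=D_{ij}$ whenever $D_{ij}\le(1-\varepsilon)R$.*

*Proof.* By the triangle inequality, every cluster has diameter at most $R$, and every pair within $(1-\varepsilon)R$ lies in a cluster. A cube of diameter at most $\varepsilon R/4$ contains at most one head, so there are at most $\lceil4\sqrt p/(\varepsilon R)\rceil^p$ groups. Each element of $\mathcal L$ is affine in $y$ on each group, so $\dim\mathcal L$ is at most $p+1$ times this number. Theorem 2 gives $G(X)=0$. ∎

Suppose that the anchors and these distances determine the network in every dimension. This is the unique localizability condition, which characterizes exact recovery by the semidefinite relaxation [3]. Then every second-order stationary point is the true configuration. The dimension required does not depend on $N$ or on how nearly degenerate the deployment is.

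## V. Networks with Spurious Local Minima

**Theorem 3.** *Let $p\ge2$.*

*(a) For every $M\ge2$, there is an anchor-free instance of (5) with $M$ clusters and exact data that has a non-global local minimizer in dimension $q=Mp-1$. Its data determine the configuration up to congruence in every dimension.*

*(b) For some $N$, there is a nonempty open set of $N$-node configurations in $\mathbb R^p$ for which the anchor-free stress, with all distances measured exactly, has a non-global local minimizer in dimension $q=p+1$.*

The constructions are in Appendix D. By part (a) and Theorem 2, the least dimension from which all anchor-free $M$-cluster problems are free of spurious local minima lies between $Mp$ and $M(p+1)+1$. The clusters in (a) are not claimed to arise from a common range $R$. Part (b) separates the stress from the squared stress, for which $q=p+1$ suffices [9].

## VI. Conclusion

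For evenly deployed range-limited networks, lifting makes every local minimum of the stress accurate. The dimension required is controlled by the hop diameter, or by the anchor spacing and the degree. For arbitrary deployments, a clustered squared stress has only global minima in a dimension linear in the number of clusters, and this order is optimal for general clusters. It remains open whether evenly deployed networks with few anchors need a dimension that grows with $H$.

## Appendix A: Proof of Lemma 1

Put $r_{ij}=\delta_{ij}/d_{ij}$. For scalar or vector functions on the nodes, let
$$\Omega(u,v)=\sum_{ij\in\mathcal E}(r_{ij}-1)\langle u_{ij},v_{ij}\rangle .$$
Call a function *admissible* if it vanishes at the anchors. Differentiating (1) gives
$$\Omega(\phi,\langle a,x\rangle)=0 \tag{6}$$
for all admissible scalar $\phi$ and all $a\in\mathbb R^q$, and
$$\Omega(u,u)\le\sum_{ij\in\mathcal E}r_{ij}\frac{\langle u_{ij},x_{ij}\rangle^2}{d_{ij}^2} \tag{7}$$
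for all admissible $u$ with values in $\mathbb R^q$.

For $\alpha=1,\dots,p$, let $P_\alpha$ and $Q_\alpha$ denote the $\alpha$-th columns, and let $w^\alpha_i=y_i^\alpha-x_i^\alpha$. For a unit vector $a\in\mathcal V$, consider
$$u_i=w_i^\alpha\,a-\langle a,x_i\rangle(Q_\alpha-P_\alpha).$$
Both $w^\alpha$ and $\langle a,x\rangle$ are admissible. Hence (6) gives $\Omega(u,u)=\Omega(w^\alpha,w^\alpha)$. Also,
$$\langle u_{ij},x_{ij}\rangle=\langle a,x_{ij}\rangle\big(y_{ij}^\alpha-\langle Q_\alpha,x_{ij}\rangle\big).$$
Sum (7) over $\alpha$ and over an orthonormal basis of $\mathcal V$. With $m=\dim\mathcal V$, this yields
$$m\sum_\alpha\Omega(w^\alpha,w^\alpha)\le\sum_{ij\in\mathcal E}r_{ij}t_{ij}^2 . \tag{8}$$

By (6), the last $q-p$ coordinates contribute nothing to $\Omega(Py-x,Py-x)$, and $\Omega(Py-x,x)=0$. Therefore
$$\sum_\alpha\Omega(w^\alpha,w^\alpha)=\Omega(Py-x,Py+x)=\sum_{ij\in\mathcal E}(r_{ij}-1)(D_{ij}^2-d_{ij}^2).$$
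Edge subscripts are now dropped. Since $(r-1)d=D-d+\eta$,
$$(r-1)(D^2-d^2)=(1+r)(D-d)^2+2\eta(D-d).$$
Let $S=\sum(1+r)(D-d)^2\ge S_0$. The left side of (8) is then at least $m(S-2\|\eta\|\sqrt S)$.

On every edge, $t\le D+d$. Outside $\mathcal E'$, this gives $t\le3|D-d|$, so these edges contribute at most $9S$ to the right side of (8). On $\mathcal E'$, it gives $t\le3d$, and hence
$$rt^2=\frac{D+\eta}{d}\,t^2\le2t^2+3|\eta|t\le5t^2+\eta^2 .$$
It follows that
$$m\big(S-2\|\eta\|\sqrt S\big)\le(9+5A)S+\|\eta\|^2 .$$
Since $m\ge4(9+5A)$, this implies $\tfrac34S\le2\|\eta\|\sqrt S+\tfrac14\|\eta\|^2$. Thus $\sqrt S\le3\|\eta\|$. ∎

## Appendix B: Proof of Lemma 2

The claims are invariant under scaling, so take $s=1$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $p$ and $\kappa$. Matrix norms are operator norms. Each node has $O(\nu)$ neighbors, and $O(\nu^2)$ edges meet each cell.

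### 1) A distance between frames

Let $\gamma(Q,Q')=\|I-Q^TQ'\|\le2$. Then $\|Q-Q'\|^2\le2\gamma(Q,Q')$. The identity
$$I-Q_0^TQ_2=(I-Q_0^TQ_1)+(I-Q_1^TQ_2)+(Q_0-Q_1)^T(Q_1-Q_2)$$
therefore shows that $\sqrt\gamma$ satisfies the triangle inequality.

### 2) Reference nodes

Choose one *reference* node in each cell. Define two local errors:

- $e_i$ is the largest value of $|d-D|$ on an edge from node $i$ to a reference.
- $\epsilon_c$ is the largest value of $|d-D|$ on an edge between two references whose cells are within $R+2p+2$ of cell $c$, in the maximum norm on cell indices.

If references are chosen independently and uniformly, a given node is chosen with probability at most $1/\nu$, and a given pair with probability at most $1/\nu^2$. Bound each squared maximum by a sum of squares and take expectations. This shows that some choice satisfies
$$\nu^2\sum_c\epsilon_c^2+\nu\sum_ie_i^2\lesssim S_0. \tag{9}$$
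Fix that choice. For an oriented edge $ij$ with $i$ in cell $c$, put
$$E_{ij}=\epsilon_c+e_i+e_j+|d_{ij}-D_{ij}| .$$
By (9), $\sum E_{ij}^2\lesssim S_0$.

### 3) Local frames

The *simplex* of cell $c$ consists of its reference and the references of $p$ further cells. The $\alpha$-th of these lies $2p$ steps from $c$ along axis $\alpha$, in a direction that stays in the cube. This is possible because $H\ge4p$.

Let $B_c$ and $A_c$ collect the edge vectors of this simplex from the reference of $c$, in the true configuration and in $X$ respectively. The matrix $B_c$ differs from $2p\operatorname{diag}(\pm1)$ by a matrix with entries in $[-1,1]$. Its least singular value is therefore at least $p$. Set $T_c=A_cB_c^{-1}$, and let $Q_c$ be a frame in a polar decomposition of $T_c$. Then $\|Q_c-T_c\|\le\|I-T_c^TT_c\|$.

**Claim.** *If cells $c$ and $c'$ share a facet, then*
$$\gamma(Q_c,Q_{c'})\lesssim\epsilon_c. \tag{10}$$
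*For every edge $ij$ with $i$ in $c$, one can write*
$$x_{ij}=Q_c(y_{ij}+v)+z,\qquad Q_c^Tz=0,\qquad \|v\|\lesssim E_{ij},\qquad\|z\|^2\lesssim E_{ij}+E_{ij}^2. \tag{11}$$

*Proof.* Let $e=\epsilon_c$ for (10), and $e=E_{ij}$ for (11). If $e>1$, both statements are immediate, since $\gamma\le2$ and $\|x_{ij}\|\le R+e$. So let $e\le1$. All nodes considered below have true positions within distance $O(1)$ of $c$.

Call a pair *accurate* if $|d^2-D^2|\lesssim e$. Suppose that the pairs within the simplex of a cell $b$ are accurate, and so are the pairs joining a node $k$ to that simplex. Let $o$ be the reference of $b$. Polarization gives
$$T_b^TT_b=I+O(e),\qquad T_b^Tx_{ko}=y_{ko}+O(e),\qquad\|x_{ko}\|^2=\|y_{ko}\|^2+O(e).$$
Thus $Q_b=T_b+O(e)$. By Pythagoras,
$$x_{ko}=Q_b(y_{ko}+v_k)+z_k,\qquad Q_b^Tz_k=0,\qquad\|v_k\|+\|z_k\|^2\lesssim e .$$
Say that $k$ is *located by* $b$ when this representation holds. Subtracting two representations shows that any two nodes located by $b$ form an accurate pair.

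If $b$ and $b'$ share a facet, these cells and their simplices lie in a set of diameter at most $4p+1+\sqrt p\le R$. Their pairs are therefore edges. When both cells are within $R+1$ of $c$, the definition of $\epsilon_c$ shows that the simplex of $b'$ is located by $b$. For $b=c$ and $b'=c'$, this gives $Q_c^TA_{c'}=B_{c'}+O(e)$, and (10) follows.

Moreover, a node located by $b$ forms accurate pairs with the simplex of $b'$, and so is located by $b'$. The nodes $i$ and $j$ are located by their own cells, by the definition of $e_i$ and $e_j$. A shortest path of cells from that of $j$ to $c$ has $O(1)$ steps and stays within $R+1$ of $c$. Hence both nodes are located by $c$, and subtraction gives (11). ∎

If $S_0=0$, the Claim shows that all the frames coincide and that $x_{ij}=Qy_{ij}$ on every edge. The graph is connected, so **part (c)** follows.

Now let $Q$ be any frame, and put $\gamma_c=\gamma(Q,Q_c)$. By (11),
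$$y_{ij}-Q^Tx_{ij}=(I-Q^TQ_c)y_{ij}-Q^TQ_cv-(Q-Q_c)^Tz .$$
Consequently,
$$\|y_{ij}-Q^Tx_{ij}\|\le\gamma_cD_{ij}+\|v\|+\sqrt{2\gamma_c}\,\|z\|\lesssim\gamma_c+E_{ij}. \tag{12}$$
Also, consider a path of $n$ cells from $b$ to $c$, with consecutive cells sharing a facet. Step 1, (10) and Hölder's inequality give
$$\gamma(Q_b,Q_c)^2\lesssim\Big(\sum_{k\in\text{path}}\sqrt{\epsilon_k}\Big)^4\le n^3\sum_{k\in\text{path}}\epsilon_k^2. \tag{13}$$

### 4) Proof of part (a)

Join every ordered pair of cells by the path that adjusts the coordinates in order. Each path has at most $pH$ cells, and each cell lies on at most $pH^{p+1}$ paths. Summing (13) and averaging over $b$ produces a frame $Q=Q_b$ with
$$\sum_c\gamma_c^2\lesssim H^4\sum_c\epsilon_c^2\lesssim H^4S_0/\nu^2 .$$

Let $\mathcal V$ be the orthogonal complement of the ranges of $P$ and of all the $Q_c$. Its dimension is at least $q-p-pH^p$. By (11), $\|\Pi x_{ij}\|\le\min(\|z\|,d_{ij})$. On $\mathcal E'$, where $D_{ij}\le2d_{ij}$, the first inequality in (12) gives
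$$t_{ij}^2\lesssim\gamma_c\|z\|^2+\|v\|^2\lesssim\gamma_cE_{ij}+E_{ij}^2 .$$
By the Cauchy–Schwarz inequality,
$$\Gamma(Q,\mathcal V)\lesssim\Big(\nu^2\sum_c\gamma_c^2\Big)^{1/2}S_0^{1/2}+S_0\lesssim H^2S_0 .$$

### 5) Proof of part (b)

For each block $\beta$, choose an anchor $a_0$ in $\beta$, and anchors $a_1,\dots,a_p$ in blocks $2p$ steps away along the respective axes. As in Step 3, the matrix with columns $y_{a_\alpha}-y_{a_0}$ has least singular value at least $ph$. Let $U_\beta^2$ be the sum of $\epsilon_k^2$ over the cells in blocks within $2p$ of $\beta$, in the maximum norm on block indices.

Fix a cell $c$ in $\beta$, with reference $o$, and one of these anchors $a$. Walk from $o$ to $a$ through the references of a shortest path of cells. The walk has $O(h)$ edges. An edge between references, leaving cell $k$, has $E_{ij}\le4\epsilon_k$. The final edge to $a$, if needed, has $E_{ij}\le2\epsilon_k+2e_a$. By (13), $\gamma(Q_c,Q_k)\lesssim h^{3/2}U_\beta$ along the path. Summing (12) with $Q=Q_c$ gives
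$$\|y_{ao}-Q_c^Tx_{ao}\|\lesssim h^{5/2}U_\beta+e_a .$$

Subtract the vectors on the left for $a_\alpha$ and $a_0$, and use $x_a=Py_a$. The singular value bound yields
$$\gamma(P,Q_c)\lesssim h^{3/2}U_\beta+h^{-1}\max_\alpha e_{a_\alpha}.$$
Each block has $h^p$ cells, and each cell or anchor is used by $O(1)$ blocks. Therefore
$$\sum_c\gamma(P,Q_c)^2\lesssim h^{p+3}\sum_c\epsilon_c^2+h^{p-2}\sum_ie_i^2 .$$
Finally, for $Q=P$ one has $t_{ij}\le\|y_{ij}-P^Tx_{ij}\|$. Using (12) and (9),
$$\Gamma\lesssim\nu^2\sum_c\gamma(P,Q_c)^2+S_0\lesssim(h^{p+3}+\nu h^{p-2})S_0 . \qquad ∎$$

## Appendix C: Proof of Theorem 2

Let $n_{ij}$ count the clusters containing both $i$ and $j$. Let $\omega_{ij}=\sum_c((\delta^c_{ij})^2-d_{ij}^2)$, summed over those clusters. Second-order stationarity means that $\sum_j\omega_{ij}x_{ij}=0$ at each non-anchor $i$, and that
$$\mathcal H(u)=\sum_{i<j}\big(2n_{ij}\langle u_{ij},x_{ij}\rangle^2-\omega_{ij}\|u_{ij}\|^2\big)\ge0 \tag{14}$$
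for every $u$ that vanishes at the anchors.

### 1) Choice of a plane

The affine functions $x\mapsto\langle a,x\rangle+b$ form a space of dimension $q+1$. Require their values at the nodes to be orthogonal to $\mathcal L$ and to vanish at the anchors. The latter requirement imposes at most $p+1$ conditions, so the solutions form a space of dimension at least two.

No nonzero constant is a solution. Hence there are two solutions with orthonormal linear parts $a_1,a_2$. Denote their values at node $i$ by $\sigma_i,\tau_i$, and set
$$\xi_i=\sigma_ia_2-\tau_ia_1,\qquad\chi_{ij}=\tau_i\sigma_j-\sigma_i\tau_j .$$
Then $\langle\xi_i,x_{ij}\rangle=\langle\xi_j,x_{ij}\rangle=\chi_{ij}$.

### 2) Rotating one node at a time

Let $u^{(i)}$ equal $\xi_i$ at node $i$ and zero elsewhere. It vanishes at the anchors, because $\xi$ does. Since $\xi$ is affine in $x$, stationarity gives $\sum_j\omega_{ij}\langle\xi_i,\xi_i-\xi_j\rangle=0$ at non-anchors. The same holds trivially at anchors. Hence
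$$\sum_i\mathcal H(u^{(i)})=\sum_c\sum_{i,j\in\mathcal C_c}\Big(2\chi_{ij}^2+\big(d_{ij}^2-(\delta_{ij}^c)^2\big)\langle\xi_i,\xi_j\rangle\Big), \tag{15}$$
where the inner sum is over ordered pairs and its diagonal terms are zero.

Fix a cluster, and let $A=\sum\sigma_i^2$, $B=\sum\sigma_i\tau_i$ and $C=\sum\tau_i^2$, summed over it. Then $\sum_{i,j}\chi_{ij}^2=2(AC-B^2)$. By (4) and the orthogonality to $\mathcal L$, the terms containing $\delta^c$ sum to zero. Since $\sum\sigma_i=\sum\tau_i=0$,
$$\sum_{i,j}d_{ij}^2\langle\xi_i,\xi_j\rangle=-2\Big\|\sum_i\sigma_ix_i\Big\|^2-2\Big\|\sum_i\tau_ix_i\Big\|^2\le-2(A^2+2B^2+C^2).$$
The inequality follows by projecting onto $a_1$ and $a_2$. The cluster thus contributes at most $-2(A-C)^2-8B^2$ to (15). By (14), it follows that $A=C$ and $B=0$ in every cluster, and that $\mathcal H(u^{(i)})=0$ for every $i$.

### 3) The equality case

Since $\mathcal H$ is positive semidefinite, each $u^{(i)}$ lies in its kernel. Let $i\ne j$ be non-anchors in a common cluster. Pair $u^{(i)}$ with arbitrary displacements of node $j$, and $u^{(j)}$ with those of node $i$. This gives
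$$\omega_{ij}\xi_i=2n_{ij}\chi_{ij}x_{ij}=\omega_{ij}\xi_j .$$
If $\omega_{ij}=0$, then $\chi_{ij}x_{ij}=0$, which forces $\chi_{ij}=0$. Otherwise $\xi_i=\xi_j$, and again $\chi_{ij}=0$. The same conclusion is immediate if either node is an anchor.

Thus $AC=B^2$, and so $A=C=0$ in every cluster. The clusters cover the nodes, so $\langle a_1,x_{ij}\rangle=0$ for all $i,j$.

### 4) Global optimality

Taking $u_i=\phi_ia_1$ in (14) shows that $\sum_{i<j}\omega_{ij}\phi_{ij}^2\le0$ whenever $\phi$ vanishes at the anchors. Let $X'$ be a configuration in any dimension. Pad with zeros as needed, and put $u=X'-X$. Convexity of the square and first-order stationarity give
$$G(X')-G(X)\ge-2\sum_{i<j}\omega_{ij}\big(\|x'_{ij}\|^2-d_{ij}^2\big)=-2\sum_{i<j}\omega_{ij}\|u_{ij}\|^2\ge0. \qquad ∎$$

## Appendix D: Proof of Theorem 3

### Proof of part (a)

Let $\lambda^2=1/(p-1)$. The *core* consists of the $4(p-1)$ points $(u,\tau)\in\mathbb R^{p-1}\times\mathbb R$, where $u$ is a signed coordinate vector and $\tau=\pm\sqrt{1+\lambda^2}$. Fix $p$ affinely independent *sites* in $\mathbb R^{p-1}$. Each cluster contains the core and $pL$ *satellites* of its own. These have distinct positions $(y,0)$, with $L$ of them close to each site. The core affinely spans $\mathbb R^p$, so the data determine the configuration up to congruence in every dimension.

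Write $\mathbb R^{Mp-1}$ as a base $\mathbb R^{p-1}$ followed by $M-1$ blocks $\mathbb R^p$. Define $X$ as follows, with unspecified coordinates zero:

- A core node has $\sqrt2\,u$ in the base.
- A satellite of cluster $c<M$ has $y/\sqrt2$ in the base and $(y/\sqrt2,\lambda)$ in block $c$.
- A satellite of cluster $M$ has $y/\sqrt2$ in the base and $-(y/\sqrt2,\lambda)$ in block $1$.

Distances between satellites of one cluster are exact. So are distances from satellites to the core, since both squared lengths equal $\|y\|^2-2\langle y,u\rangle+2+\lambda^2$. For two core nodes,
$$\omega:=D^2-d^2=2\lambda^2-2\tau\tau'+2\langle u,u'\rangle .$$
These residuals are not all zero, so $G(X)>0$. The core averages of $u'$, $\tau'$ and $\tau'u'$ vanish, and that of $u'u'^T$ is $\lambda^2I$. Hence $\sum_{(u',\tau')}\omega\,(u-u')=0$. In other words, the Laplacian with weights $\omega$ annihilates every affine function of $u$.

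Let $X'$ be near $X$. Let $\Pi_0$ project functions on the core orthogonally to the affine functions of $u$, and put $w=\Pi_0x'$. By convexity, the core pairs contribute at least
$$G(X)-2M\sum_{i<j}\omega_{ij}\|w_{ij}\|^2\ge G(X)-C_1\|w\|^2$$
to $G(X')$, where $C_1$ does not depend on $L$.

For a satellite $k$, let $\rho^k_i=\|x_i'-x_k'\|^2-D_{ik}^2$, as $i$ ranges over the core. Since $D_{ik}^2$ is affine in $u$, any two satellites $k,l$ satisfy
$$\big(\Pi_0(\rho^k-\rho^l)\big)_i=-2\langle w_i,x_k'-x_l'\rangle. \tag{16}$$

The $Mp$ images of the sites affinely span $\mathbb R^{Mp-1}$. Indeed, differences among those of clusters $1$ and $M$ span the base and block $1$, and each other cluster adds its own block.

Split the satellites into $L$ sets, each with one satellite per cluster and site. If the satellites are close enough to their sites and $X'$ is close enough to $X$, these sets are uniformly nondegenerate simplices. By (16), each then satisfies $\sum_k\|\rho^k\|^2\ge c_1\|w\|^2$, with $c_1>0$ independent of $L$. The remaining terms of $G$ are nonnegative, so
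$$G(X')\ge G(X)+(c_1L-C_1)\|w\|^2 .$$
For large $L$, the configuration $X$ is a local minimizer. ∎

### Proof of part (b)

Coincident nodes are allowed at first, and are separated at the end. Place node $0$ at $(0,\dots,0,1)$ and nodes $1,\dots,4$ at $(0,\dots,0,-1)$. Add $L$ copies of each of $p$ affinely independent points of the hyperplane $y^p=0$.

Let $Z\in(\mathbb R^{p+1})^5$ denote the positions of the first five nodes, and let $F_0(Z)$ be the stress among them. Let $\Phi_L(Z)$ be the minimum of the remaining terms over the positions of the other nodes. The minimum is attained, and $\Phi_L$ is continuous. A local minimizer of $F_0+\Phi_L$, together with minimizing positions of the other nodes, is a local minimizer of $F$.

Splitting the copies into $L$ sets shows that $\Phi_L\ge L\Phi_1$. Both functions vanish exactly when the five nodes lie on a common unit circle. This is because exact distances to the $p$ points fix the projection onto their affine span and the distance from it, and that span has codimension two.

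On such a circle, measure angles from node $0$. Then
$$F_0=\sum_{i=1}^4\big(2-2\sin(|\theta_i|/2)\big)^2+\sum_{1\le i<j\le4}\big(2-2\cos(\theta_i-\theta_j)\big).$$
Consider the region $\theta_1,\theta_2\in(0,\pi/4)$ and $\theta_3,\theta_4\in(-\pi/4,0)$. There the first sum is strictly convex and the second is convex. The point $(\alpha,\alpha,-\alpha,-\alpha)$ is critical when
$$\sin2\alpha=\big(1-\sin(\alpha/2)\big)\cos(\alpha/2).$$
Comparing the two sides at $0$ and $\pi/4$ gives a solution between them. The resulting configuration $Z^*$ has three distinct points, so the circle depends continuously on nearby circular configurations. Thus $Z^*$ is a strict local minimizer of $F_0$ on $\{\Phi_1=0\}$, modulo rigid motions, and $F_0(Z^*)>0$.

Restrict attention to centered $Z$. Choose a small compact neighborhood $\mathcal U$ of the orbit of $Z^*$ on which $F_0>0$, such that $F_0>F_0(Z^*)$ on $\partial\mathcal U\cap\{\Phi_1=0\}$. By compactness and $\Phi_L\ge L\Phi_1$, for large $L$,
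$$\min_{\partial\mathcal U}(F_0+\Phi_L)>F_0(Z^*)=(F_0+\Phi_L)(Z^*).$$
The minimum over $\mathcal U$ is therefore interior and positive. It gives a non-global local minimizer of $F$.

Finally, $\sqrt{F_0+\Phi_L}$ is $1$-Lipschitz in the vector of measurements. Both strict inequalities thus persist under all sufficiently small changes of the true positions. This gives an open set of configurations with distinct nodes. ∎

## References

[1] S. Kumar, R. Jain, and K. Rajawat, "Asynchronous optimization over heterogeneous networks via consensus ADMM," arXiv:1605.00076, 2016.

[2] A. Simonetto and G. Leus, "Distributed maximum likelihood sensor network localization," *IEEE Trans. Signal Process.*, 2014.

[3] A. M.-C. So and Y. Ye, "Theory of semidefinite programming for sensor network localization," *Math. Program.*, 2007.

[4] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," *Found. Comput. Math.*, 2013.

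[5] M. W. Trosset and R. Mathar, "On the existence of nonglobal minimizers of the stress criterion for metric multidimensional scaling," *Proc. ASA Statistical Computing Section*, 1997.

[6] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Math. Program.*, 2005.

[7] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," arXiv:2507.15662, 2025.

[8] C. Criscitiello, "Doubling the dimension yields a benign landscape for the squared-stress," arXiv:2608.16799, 2026.

[9] L. Yan and H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," arXiv:2610.06531, 2026.

[10] J. de Leeuw, "Differentiability of Kruskal's stress at a local minimum," *Psychometrika*, 1984.

[11] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," *SIAM J. Optim.*, 2024.

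[12] A. D. McRae, "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization," preprint, 2025.

[13] G. Friesecke, R. D. James, and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Comm. Pure Appl. Math.*, 2002.

[14] E. Arias-Castro and S. Vishwanath, "Stability of sequential lateration and of stress minimization in the presence of noise," arXiv:2310.10900, 2023.

[15] R. Connelly, "Rigidity and energy," *Invent. Math.*, 1982.

[16] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, 2010.
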